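# Hidden Horse Races and the Value of Information in Markets with Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider long-only investment in a stationary ergodic market of finitely many assets with proportional transaction costs, assuming that the logarithm of the largest price relative is integrable. We show that the optimal growth rate is that of a hidden horse race. It is the maximum, over all stationary ways of declaring a winning asset in each period, of the expected log payoff less the switching costs less a conditional mutual information. Betting the transition probabilities of the best race is growth optimal. We then determine the exact growth rate of an investor who receives $R$ nats per period from an adviser who knows the future. Up to a critical rate, the growth rate increases by exactly $R$, as in Kelly's horse race. In i.i.d. markets the initial efficiency of this information does not depend on the costs, and the critical rate is positive at every cost level if no single asset is log-optimal.**

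***Index Terms*—Directed information, growth optimality, proportional transaction costs, side information.**

## I. Introduction

This correspondence concerns the relation between growth and information in markets with proportional transaction costs. In a horse race, where one asset pays in each period, the relation is exact. We show that for a long-only investor an exact relation holds in general stationary ergodic markets as well, because such a market contains a horse race whose results are not observed.

Kelly [1] found that in a horse race the growth rate and the entropy have a constant sum, and that side information is worth its mutual information. Breiman [2] and Algoet and Cover [3] carried log-optimum investment to general frictionless markets. There Kelly's identity becomes an inequality, due to Barron and Cover [4] for independent and identically distributed (i.i.d.) markets and to Permuter, Kim, and Weissman [5] for markets with memory. Erkip and Cover [6] characterized the value of a rate-limited description of side information in frictionless i.i.d. markets.

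Iyengar and Cover [7] showed that both of Kelly's identities survive proportional costs in a horse race. Their proof relies on all policies opening each period with the same portfolio, and they suggested that some coupling might take the place of this property in general markets. General markets with costs have since been treated by dynamic programming in the Markov case [8], [9], and by von Neumann–Gale theory in the stationary case [10], [11]. The latter gives optimal policies and supporting prices when the price relatives are bounded away from zero and infinity. To our knowledge, neither the duality with entropy nor the exact value of information has been established for general markets with costs.

We establish both, for long-only investment under the integrability condition (3) below. The coupling we use joins the price relatives $\{X_n\}$ to a stationary sequence $\{J_n\}$ of winning assets, which may depend on the entire future. If $d(i,j)$ is the logarithmic cost of moving money from asset $i$ to asset $j$, then the optimal growth rate is

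$$g=\max_{J}\left\{\boldsymbol{E}\log X_0(J_0)-I\left(J_0;X_0\mid X_{-\infty}^{-1}\right)-\boldsymbol{E}\,d(J_{-1},J_0)\right\}.\tag{1}$$

With $R$ nats per period from an adviser who knows the future, the optimal growth rate is

$$G(R)=\inf_{\beta\ge1}\frac{R+g(\beta)}{\beta}\tag{2}$$

where $g(\beta)$ is the growth rate without advice when all price relatives and cost factors are raised to the power $\beta$.

Several of our tools are borrowed. The entropy representation of a one-period log return underlies Cover's algorithm [12] and its analysis by Csiszár and Tusnády [13]. Related variational formulas are known for products of positive random matrices [14] and for risk-sensitive control [15]. Comparison with a frictionless shadow market is standard [16], and the expansion of wealth over switching sequences appears in [17]. Our random codes are of the type used in source coding with feedforward [18], [19].

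Section II describes the market and proves (1), and then applies it to side information and to the loss caused by costs. Section III proves (2) and studies $G(R)$ at small rates. Section IV lists some remaining questions.

## II. Investment in Stationary Markets

The market is a stationary ergodic sequence $\{X_n:-\infty<n<\infty\}$ of price relative vectors in $\boldsymbol{R}_+^m$ with

$$\boldsymbol{E}\left|\log\max_i X_0(i)\right|<\infty.\tag{3}$$

This is assumed throughout. Components of $X_n$ may vanish. We write $\mathcal F_n=\sigma(X_{-\infty}^n)$ and let $\mathcal B$ be the simplex of portfolios. Logarithms are natural, $0\log0=0$, and logarithms and powers of vectors are taken componentwise.

The costs are those of [7]. Selling a dollar of asset $i$ yields $1-\lambda_i$ and buying one costs $1+\lambda_i$, where $0\le\lambda_i<1$. Put $\sigma_i=-\log(1-\lambda_i)$ and $\tau_i=\log(1+\lambda_i)$. A dollar moved from $i$ to $j$ becomes $e^{-d(i,j)}$ dollars, where

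$$d(i,i)=0,\qquad d(i,j)=\sigma_i+\tau_j\quad(i\ne j).$$

Let $c=\min_{i,j}e^{-d(i,j)}$. Theorems 1–3 use only the fact that the $\sigma_i$ and $\tau_i$ are nonnegative.

The investor opens period $n$ with dollar holdings $z_n\in\boldsymbol{R}_+^m$. He chooses a stochastic matrix $a_n$ of *orders* and sends the fraction $a_n(i,j)$ of holding $i$ to asset $j$. Thus

$$y_n(j)=\sum_i z_n(i)a_n(i,j)e^{-d(i,j)},\qquad z_{n+1}(j)=y_n(j)X_n(j).\tag{4}$$

Every self-financing trade between long positions has this form. If the orders both buy and sell an asset, netting them can only increase the holdings.

The wealth after $n$ periods is $S_n=\sum_jz_{n+1}(j)$. We take $z_1(i)=1/m$. This choice is immaterial, since a policy can be imitated from any other holdings worth one dollar at the loss of a factor $c$.

A policy is *admissible* if $a_n$ is a measurable function of $X_1^{n-1}$. Dividing the initial wealth among countably many admissible policies gives an admissible policy, whose orders are averages weighted by holdings. The optimal growth rate $g$ is the supremum of $\liminf_n n^{-1}\boldsymbol{E}\log S_n$ over admissible policies.

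In the proofs of Lemmas 1 and 2 and Theorems 1–3 and 5, we divide each payoff vector by its largest component, leaving the investor's observations unchanged. By (3) and the ergodic theorem, this shifts all growth rates in a given market by the same constant. We may then assume that $\max_iX_n(i)=1$ and $S_n\le1$.

A *hidden race* is a process $\{J_n\}$ with values in $\{1,\ldots,m\}$ that is jointly stationary with $\{X_n\}$, possibly on a larger probability space. Its *net payoff* and its *information* are

$$r(J)=\boldsymbol{E}\log X_0(J_0)-\boldsymbol{E}\,d(J_{-1},J_0),\qquad I(J)=I\left(J_0;X_0\mid X_{-\infty}^{-1}\right).$$

Here $r(J)$ may be $-\infty$, and $0\le I(J)\le\log m$.

A race can be described by its conditional probabilities. Let $\mathcal K$ be the set of $\mathcal F_0$-measurable random vectors $\pi$ with values in $\mathcal B$. Let $\pi_n$ be $\pi$ shifted by $n$ periods, and let $q_n=\boldsymbol{E}[\pi_n\mid\mathcal F_{n-1}]$. These are the probabilities of winning race $n$ after and before $X_n$ is seen. With $U=\prod_j[-\sigma_j,\tau_j]$, define for $p,q\in\mathcal B$

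$$C(p,q)=\sum_j\left[\sigma_j(p(j)-q(j))^++\tau_j(q(j)-p(j))^+\right]=\max_{u\in U}\,(q-p)^tu\tag{5}$$

and set

$$r(\pi)=\boldsymbol{E}\,\pi_0^t\log X_0-\boldsymbol{E}\,C(\pi_{-1},q_0),\qquad I(\pi)=\boldsymbol{E}D(\pi_0\|q_0)=\boldsymbol{E}[H(q_0)-H(\pi_0)].$$

Each $\pi$ determines a policy. Let $\gamma_n$ be the coupling of $p=\pi_{n-1}$ and $q=q_n$ given by

$$\gamma_n(i,i)=\min\{p(i),q(i)\},\qquad\gamma_n(i,j)=\frac{(p(i)-q(i))^+(q(j)-p(j))^+}{\sum_k(q(k)-p(k))^+}\quad(i\ne j)$$

with $0/0=0$. Then $\sum_{i,j}\gamma_n(i,j)d(i,j)=C(\pi_{n-1},q_n)$. The orders are

$$a_n^\pi(i,j)=\gamma_n(i,j)/\pi_{n-1}(i)\tag{6}$$

with no trade out of asset $i$ if $\pi_{n-1}(i)=0$. They are stationary and $\mathcal F_{n-1}$-measurable.

*Lemma 1:* For every race $J$ there is $\pi\in\mathcal K$ with $r(\pi)\ge r(J)$ and $I(\pi)=I(J)$. For every $\pi\in\mathcal K$ there is a race $J$ with $r(J)=r(\pi)$ and

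$$I(J)=I\left(J_{-\infty}^0;X_0\mid X_{-\infty}^{-1}\right)=I(\pi).\tag{7}$$

On $\mathcal K$, $r$ is concave, $I$ is convex, and $r-(I-R)^+$ attains its maximum for each $R\ge0$.

*Proof:* Given $J$, let $\pi_0(j)=\boldsymbol{P}(J_0=j\mid\mathcal F_0)$. The informations agree, and so do the expected log payoffs. Given $\mathcal F_{-1}$, the variables $J_{-1}$ and $J_0$ have laws $\pi_{-1}$ and $q_0$. Since $d(i,j)\ge u(j)-u(i)$ for $u\in U$, (5) gives $\boldsymbol{E}[d(J_{-1},J_0)\mid\mathcal F_{-1}]\ge C(\pi_{-1},q_0)$.

Conversely, given $\pi$, put $f_k(j)=\pi_k(j)/q_k(j)$, or $f_k(j)=1$ if $q_k(j)=0$. Then $\boldsymbol{E}[f_k(j)\mid\mathcal F_{k-1}]=1$. For $s\le n$ prescribe

$$\boldsymbol{P}(J_s^n=j_s^n\mid\mathcal F_n)=\pi_s(j_s)\prod_{k=s+1}^na_k^\pi(j_{k-1},j_k)f_k(j_k).$$

Summing over $j_s$ gives the prescription for $(s+1,n)$. Conditioning on $\mathcal F_{n-1}$ and summing over $j_n$ gives that for $(s,n-1)$. By Kolmogorov's theorem these laws define a jointly stationary process.

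In this process $J_0$ has law $\pi_0$ given $\mathcal F_0$, and $(J_{-1},J_0)$ has law $\gamma_0$ given $\mathcal F_{-1}$. Hence $r(J)=r(\pi)$. The law of $X_0$ given $\mathcal F_{-1}$ and $J_s^0$ has density $f_0(J_0)$ with respect to its law given $\mathcal F_{-1}$, for every $s$. This proves (7).

The convexity statements follow from the convexity of $C$ and $D$. The entropy and cost terms are continuous in $L^2$. The term $\boldsymbol{E}\,\pi_0^t\log X_0$ is upper semicontinuous by Fatou's lemma, because $\log X_0\le0$. Thus $r-(I-R)^+$ is concave and upper semicontinuous, and therefore weakly upper semicontinuous on the weakly compact set $\mathcal K$. □

The next lemma says that an investor who never sees the race can earn its net payoff less its information. It also bounds the penalty for betting the wrong transition probabilities.

*Lemma 2:* Let $\pi\in\mathcal K$, let $\hat a_n$ be the shifts of an $\mathcal F_{-1}$-measurable order matrix $\hat a_0$, and put

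$$\delta=\boldsymbol{E}\sum_i\pi_{-1}(i)\,D\left(a_0^\pi(i,\cdot)\,\|\,\hat a_0(i,\cdot)\right).$$

The orders $\hat a_n$ have growth rate at least $r(\pi)-I(\pi)-\delta$, both in expectation and with probability 1. Moreover, some admissible policy has lower growth rate at least $r(\pi)-I(\pi)$ in both senses.

*Proof:* Let $\Psi(z,p)=\sum_ip(i)\log(z(i)/p(i))$, which is at most $\log\sum_iz(i)$. By the log-sum inequality,

$$\begin{aligned}\Psi(y_n,q_n)&\ge\sum_{i,j}\gamma_n(i,j)\log\frac{z_n(i)\hat a_n(i,j)e^{-d(i,j)}}{\gamma_n(i,j)}\\&=\Psi(z_n,\pi_{n-1})-C(\pi_{n-1},q_n)-\sum_i\pi_{n-1}(i)D\left(a_n^\pi(i,\cdot)\|\hat a_n(i,\cdot)\right).\end{aligned}$$

Since $\log y_n$ is nonpositive and $\mathcal F_{n-1}$-measurable, $\boldsymbol{E}\,\pi_n^t\log y_n=\boldsymbol{E}\,q_n^t\log y_n$. Therefore

$$\boldsymbol{E}\Psi(z_{n+1},\pi_n)=\boldsymbol{E}\Psi(y_n,q_n)+\boldsymbol{E}\,\pi_n^t\log X_n-I(\pi).$$

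All terms are bounded above, and $\Psi(z_1,\pi_0)\ge-\log m$. By induction,

$$\boldsymbol{E}\log S_n\ge n\,(r(\pi)-I(\pi)-\delta)-\log m.$$

Now $mS_n$ is the sum of the entries of a product of the stationary matrices $[\hat a_k(i,j)e^{-d(i,j)}X_k(j)]$. By the subadditive ergodic theorem [20], $n^{-1}\log S_n$ converges with probability 1 to $\lim_n n^{-1}\boldsymbol{E}\log S_n$. This proves the first claim.

For the second, take

$$\hat a_n(i,j)=(1-\epsilon)\boldsymbol{E}\left[a_n^\pi(i,j)\mid X_{n-k}^{n-1}\right]+\epsilon/m.$$

Martingale convergence and bounded convergence give $\limsup_{k\to\infty}\delta\le-\log(1-\epsilon)$. Replacing the first $k$ order matrices by the uniform matrix makes the policy admissible and loses at most a factor $m^{-k}$. Choose a sequence of such policies with $\delta\to0$, and give the $l$th the fraction $2^{-l}$ of the initial wealth. □

For upper bounds, we compare the market with frictionless markets whose prices lie between the bid and the ask. Let $\mathcal U$ be the set of $\mathcal F_0$-measurable $u$ with values in $U$, let $u_n$ be the shifts of $u$, and put

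$$X_n^u(j)=X_n(j)e^{u_n(j)-u_{n-1}(j)},\qquad W(u)=\max_b\boldsymbol{E}\log b^tX_0^u$$

where $b$ ranges over $\mathcal F_{-1}$-measurable portfolios. By [3], the maximum is attained, and $b$ attains it if and only if

$$\boldsymbol{E}\left[X_0^u(j)/b^tX_0^u\,\middle|\,\mathcal F_{-1}\right]\le1,\qquad j=1,\ldots,m.\tag{8}$$

Let $S_n^u=\prod_{k=1}^nb_k^tX_k^u$, where the $b_k$ are the shifts of a maximizer.

*Theorem 1:* In a stationary ergodic market satisfying (3), the optimal long-only growth rate with proportional costs is

$$g=\max_J\{r(J)-I(J)\}=\min_{u\in\mathcal U}W(u).\tag{9}$$

If $\pi^*$ maximizes $r(\pi)-I(\pi)$, then the orders $a_n^{\pi^*}$ in (6), which use the infinite past, have growth rate $g$. So does an admissible policy.

*Proof:* Let $g^*=\max_\pi\{r(\pi)-I(\pi)\}$. By Lemma 1 this maximum exists and equals the maximum over races. By Lemma 2, $g\ge g^*$.

Next fix $u\in\mathcal U$ and any $\mathcal F_{n-1}$-measurable orders. Put $V_n=\sum_jz_{n+1}(j)e^{u_n(j)}$. Since $u(j)-d(i,j)\le u(i)$ on $U$,

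$$\sum_jy_n(j)e^{u_{n-1}(j)}\le V_{n-1},\qquad V_n=\sum_jy_n(j)e^{u_{n-1}(j)}X_n^u(j).\tag{10}$$

By (8), $V_n/S_n^u$ is a nonnegative supermartingale. As $U$ is bounded, there is a constant $A$, depending only on the costs, such that

$$\boldsymbol{E}[S_n/S_n^u]\le A.\tag{11}$$

Jensen's inequality gives $\boldsymbol{E}\log S_n\le nW(u)+\log A$. Hence $g^*\le g\le W(u)$ for every $u$.

It remains to find $u^*$ with $W(u^*)\le g^*$. On the nonempty convex set $\mathcal K_0=\{\pi:r(\pi)>-\infty\}$, define

$$\begin{aligned}L(\pi,u)&=\boldsymbol{E}\,\pi_0^t\log X_0^u-I(\pi)\\&=\boldsymbol{E}\,\pi_0^t\log X_0-I(\pi)-\boldsymbol{E}\,(q_0-\pi_{-1})^tu_{-1}.\end{aligned}$$

The second expression follows from stationarity and conditioning on $\mathcal F_{-1}$. By (5), $\min_uL(\pi,u)=r(\pi)-I(\pi)$.

The function $L$ is concave in $\pi$. It is affine and weakly continuous in $u$, and $\mathcal U$ is convex and weakly compact in $L^2$. Under these conditions Fan's minimax theorem [21] gives $\min_u\sup_\pi L=\sup_\pi\min_uL$. Thus there is $u^*$ with $\sup_\pi L(\pi,u^*)=g^*$.

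Let $b$ attain $W(u^*)$ and set $\pi(j)=b(j)X_0^{u^*}(j)/b^tX_0^{u^*}$. Then

$$\log b^tX_0^{u^*}=\pi^t\log X_0^{u^*}-D(\pi\|b).\tag{12}$$

In particular, $\pi\in\mathcal K_0$. Also $\boldsymbol{E}D(\pi\|b)=I(\pi)+\boldsymbol{E}D(q_0\|b)\ge I(\pi)$. Therefore $W(u^*)\le L(\pi,u^*)\le g^*$. The statements about policies follow from Lemma 2 and (11). □

In a horse race with fixed odds, $r(J)$ is finite only if $J_n$ is the actual winner. Then $I(J)$ is the entropy rate, and (9) and (6) reduce to the growth rate and the policy of [7]. In a general market the winner must be chosen, and this choice is a concave maximization. Once it is made, the rule is the same as before: bet each holding according to the transition probabilities of the race.

*Example 1:* Let $X_n$ be i.i.d. and equal to $(o,1)$ or $(1,o)$ with equal probability. Let both costs be $\lambda$, put $\Lambda=\log\frac{1+\lambda}{1-\lambda}$, and suppose that $k=e^{2\Lambda}/o\le\frac14$.

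Let $u$ price the asset that last rose at its bid and the other asset at its ask. Listed in this order, the next price relatives $X^u$ are $(o,1)$ or $(e^{\Lambda},oe^{-\Lambda})$. The log-optimal weight of the first asset is

$$b=\frac12\left(\frac1{1-k}-\frac1{o-1}\right)\in\left[\frac12,\frac23\right].$$

Take $\pi$ as in (12). Then $q_0=(b,1-b)$. The weight that $\pi_0$ gives to the asset that has just risen is $bo/(bo+1-b)$ or $(1-b)/(1-b+bk)$, and both are at least $b$. Thus $u$ attains the maximum in (5), and $r(\pi)-I(\pi)=W(u)$. By Theorem 1,

$$g=\log\frac{o-k}2-\frac\Lambda2-\frac12\log\left[(1-k)\left(1-\frac1o\right)\right].\tag{13}$$

For $o=9$ and $\lambda=0.2$, this is $\log(35/8)$, compared with $\log5$ without costs. □

The growth rate (9) is also optimal along almost every sample path.

*Theorem 2:* Under the conditions of Theorem 1, any $\mathcal F_{n-1}$-measurable orders satisfy

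$$\limsup_{n\to\infty}\frac1n\log S_n\le g,\qquad\text{with probability }1.$$

For the orders $a_n^{\pi^*}$, and for some admissible policy, $n^{-1}\log S_n\to g$ with probability 1.

*Proof:* By (11), Markov's inequality, and the Borel–Cantelli lemma, $S_n\le n^2S_n^{u^*}$ for all large $n$. By the ergodic theorem, $n^{-1}\log S_n^{u^*}\to g$. Lemma 2 supplies the lower bounds. □

We turn to side information. Let $\{Y_n\}$ take values in a standard Borel space and be jointly stationary with the market. Let $g_Y$ be the optimal expected growth rate when $a_n$ may also depend on $Y_1^n$. The relevant directed information rate is

$$I(Y\to X)=I\left(Y_{-\infty}^0;X_0\mid X_{-\infty}^{-1}\right).$$

*Theorem 3:* Under the conditions of Theorem 1,

$$g_Y\le g+I(Y\to X).$$

Equality holds when $Y$ is the race constructed from $\pi^*$ in Lemma 1.

*Remark 1:* Without costs, inequalities of this form are in [4], [5]. The equality shows that Kelly's identity holds in general markets with costs, provided that the tips concern the right race.

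*Proof:* Take $u=u^*$. By (10), $V_n\le V_{n-1}\,\hat b_n^tX_n^u$ for a portfolio $\hat b_n$ determined by $\mathcal F_{n-1}$ and $Y_1^n$. Apply the inequality

$$\int\log\xi\,d\mu\le D(\mu\|\nu)+\log\int\xi\,d\nu\tag{14}$$

to $\xi=\hat b_n^tX_n^u/b_n^tX_n^u$. Here $\mu$ is the law of $X_n$ given $\mathcal F_{n-1}$ and $Y_{-\infty}^n$, and $\nu$ is its law given $\mathcal F_{n-1}$. By (8), $\int\xi\,d\nu\le1$. Hence $\boldsymbol{E}\log\hat b_n^tX_n^u\le g+I(Y\to X)$, which proves the bound.

If $Y$ is the stated race, holding only asset $Y_n$ in period $n$ earns $r(\pi^*)=g+I(\pi^*)$. By (7), this is $g+I(Y\to X)$. □

The last result of this section shows that, for a given frictionless log-optimal portfolio, no i.i.d. market loses more to costs than the horse race.

*Theorem 4:* Let the market be i.i.d., with frictionless growth rate $g_0$ and log-optimal portfolio $b$. Then

$$g_0-g\le\sum_{j=1}^mb(j)(1-b(j))\log\frac{1+\lambda_j}{1-\lambda_j}.$$

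Equality holds for horse races. If all $\lambda_j>0$, equality requires that, with probability 1, exactly one of the assets held by $b$ has a nonzero payoff.

*Proof:* Put $\pi(j)=b(j)X_0(j)/b^tX_0$. By (8) with $u=0$, $q_0\le b$, and hence $q_0=b$. By (5) and the identity (12),

$$g\ge r(\pi)-I(\pi)=g_0-\sum_j(\sigma_j+\tau_j)\,\boldsymbol{E}(\pi(j)-b(j))^+.$$

For $x\in[0,1]$ we have $(x-b(j))^+\le x(1-b(j))$, and the inequality is strict if $x$ and $b(j)$ both lie in $(0,1)$. Taking expectations proves the bound and the necessary condition. In a horse race this $\pi$ is the only one with finite net payoff, so equality holds. □

## III. Investment with Rate-Limited Inside Information

In the last section the side information was given. We now let an adviser design it. The adviser knows $X_1^n$ and sends one of $e^{nR}$ messages before trading begins. Equivalently, the investor prepares a *list* of at most $e^{nR}$ admissible policies and is told which will do best. We denote the largest final wealth on the list by $\hat S_n$.

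For $\beta>0$, the *$\beta$-market* has payoffs $X_n^\beta$, costs $\beta d(i,j)$, and the same observations as the original market. By Theorem 1, its growth rate is

$$g(\beta)=\max_J\{\beta r(J)-I(J)\}.\tag{15}$$

This function is finite and convex.

The $\beta$-markets enter through the following expansion. For a path $j=(j_0,\ldots,j_n)$ and given orders, put

$$Q(j)=\frac1m\prod_{k=1}^na_k(j_{k-1},j_k),\qquad w(j)=\prod_{k=1}^ne^{-d(j_{k-1},j_k)}X_k(j_k).$$

Then $Q$ is a probability distribution. By (4), the same orders produce in the $\beta$-market the wealth $S_n(\beta)=\sum_jQ(j)w(j)^\beta$. Jensen's inequality gives

$$S_n^\beta\le S_n(\beta),\qquad\beta\ge1.\tag{16}$$

*Theorem 5:* Under the conditions of Theorem 1, for every $R\ge0$ the function (2) satisfies

$$G(R)=\max_J\left\{r(J)-(I(J)-R)^+\right\}.\tag{17}$$

For every sequence of lists with at most $e^{nR}$ members,

$$\limsup_{n\to\infty}\frac1n\log\hat S_n\le G(R),\qquad\text{with probability }1$$

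and $\limsup_n n^{-1}\boldsymbol{E}\log\hat S_n\le G(R)$. For some such sequence, $n^{-1}\log\hat S_n\to G(R)$ in $L^1$.

*Proof:* Write $r-(I-R)^+=\min_{0\le s\le1}\{r-s(I-R)\}$. By Lemma 1 and the minimax theorem, the right side of (17) is $\min_s\{sR+F(s)\}$, where $F(s)=\sup_\pi\{r(\pi)-sI(\pi)\}$. The function $F$ is continuous on $[0,1]$ because $I$ is bounded, and $F(s)=sg(1/s)$ for $s>0$. This proves (17).

For the converse, fix $\beta\ge1$. By (16), $\hat S_n^\beta$ is at most the sum of $S_n(\beta)$ over the list. Let $B_n$ be the wealth $S_n^{u^*}$ of the $\beta$-market. By (11), $\boldsymbol{E}[\hat S_n^\beta/B_n]\le A_\beta e^{nR}$ for a constant $A_\beta$. Also $n^{-1}\log B_n\to g(\beta)$ with probability 1 and in mean. The Borel–Cantelli lemma and Jensen's inequality bound both upper limits by $(R+g(\beta))/\beta$. Now take the infimum over rational $\beta$.

For achievability, let $\Gamma(R)$ be the supremum of all $v$ for which there are lists of size at most $e^{nR+o(n)}$ with $\boldsymbol{P}(\log\hat S_n\ge nv)\to1$. This function is finite and nondecreasing, and it has two further properties.

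First, $\Gamma$ is concave. We may use one list for an initial fraction of the periods and another for the rest. The sizes multiply, at most a factor $c$ is lost at the junction, and stationarity applies to the second list.

Second, $\Gamma(R)-\Gamma(R')\le R-R'$ for $R'\le R$. To see this, divide a list into groups of at most $\lceil e^{n(R-R')}\rceil$ policies, and replace each group by the policy that splits its wealth equally among the members.

Now let $\beta>1$ be a point where $g(\cdot)$ is differentiable. Put $v=g'(\beta)$ and $R_\beta=\beta v-g(\beta)$. A maximizer in (15) has $r(J)=v$ and $I(J)=R_\beta$, so $0\le R_\beta\le\log m$. We claim that

$$\Gamma(R_\beta)\ge v.\tag{18}$$

Take admissible orders that achieve $g(\beta)$ with probability 1 in the $\beta$-market. Regard them as fixed functions of the past price relatives. By Theorem 2, for each $\theta>0$, with probability 1,

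$$S_n(\beta)=e^{ng(\beta)+o(n)},\qquad S_n(\theta)\le e^{ng(\theta)+o(n)}.$$

Fix $\epsilon>0$. For small $t>0$, the paths with $\log w>n(v+\epsilon)$ contribute at most $S_n(\beta+t)e^{-nt(v+\epsilon)}$ to $S_n(\beta)$. Those with $\log w<n(v-\epsilon)$ contribute at most $S_n(\beta-t)e^{nt(v-\epsilon)}$. Since $v=g'(\beta)$, we can choose $t$ so that both bounds are exponentially smaller than $S_n(\beta)$. Consequently,

$$Q\{j:|\log w(j)-nv|\le n\epsilon\}\ge e^{-n(R_\beta+\beta\epsilon)-o(n)}.\tag{19}$$

Draw a policy at random as follows. Choose $j_0$ uniformly. In period $k$, use an independent uniform seed to choose $j_k$ from $a_k(j_{k-1},\cdot)$, and hold only asset $j_k$. For fixed seeds this policy is admissible. For a fixed market sequence its path has law $Q$, and its wealth is at least $c\,w(j)$.

Draw $\lceil e^{n(R_\beta+(\beta+1)\epsilon)}\rceil$ such policies independently. By (19), the probability that one of them earns at least $ce^{n(v-\epsilon)}$ tends to 1. By Fubini's theorem, this remains true for some fixed choice of seeds for each $n$. Hence $\Gamma(R_\beta+(\beta+1)\epsilon)\ge v-\epsilon$, and (18) follows by continuity.

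At any $R\ge0$, the function $\Gamma$ has a supporting line of slope $s\in[0,1]$. By (18),

$$\Gamma(R)\ge v-s(R_\beta-R)=\frac{R+g(\beta)}\beta+\left(\frac1\beta-s\right)(R_\beta-R).$$

Let $1/\beta\to s$ through points of differentiability. Since $R_\beta$ is bounded, $\Gamma(R)\ge G(R)$.

Finally, a diagonal choice of lists gives size at most $e^{nR+o(n)}$ and $\log\hat S_n\ge nG(R)-o(n)$ with probability tending to 1. Grouping reduces the size to at most $e^{nR}$ at the loss of a factor $e^{-o(n)}$. Let every policy on the list put half its initial wealth into the uniform orders, which earn at least $(c/m)^n$. Then $n^{-1}\log\hat S_n$ is bounded. Together with the converse, this gives convergence in $L^1$. □

*Corollary 1:* We have $G(R)=g+R$ if and only if $R\le R^*$, where

$$R^*=g'(1+)-g=\max\{I(J):r(J)-I(J)=g\}.$$

*Proof:* By (2), $G(R)=g+R$ exactly when $(g(\beta)-g(1))/(\beta-1)\ge g+R$ for all $\beta>1$. By convexity this means $R\le g'(1+)-g$. Also $r-(I-R)^+=r-I+\min\{I,R\}$. Hence, by (17), the same equality holds exactly when some optimal race has $I(J)\ge R$. □

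*Corollary 2:* Every jointly stationary side information process satisfies $g_Y\le G(I(Y\to X))$.

*Proof:* Combine (16) with Theorem 3 in the $\beta$-market, and take the infimum over $\beta\ge1$. □

*Example 2:* In Example 1, $g(\beta)$ for $\beta\ge1$ is obtained from (13) by replacing $o,k,\Lambda$ with $o^\beta,k^\beta,\beta\Lambda$. Let $h$ be the binary entropy function and $\psi(x)=h(x)/(1-x)$. Then

$$R^*=\log2+\psi(k/o)-\tfrac12\psi(k)-\tfrac12\psi(1/o).$$

For $o=9$ and $\lambda=0.2$, this is about $0.36$ bit per period. Up to this rate, each bit of advice doubles the wealth to first order in the exponent, despite a commission of 20%. □

The function $G$ is concave and $G(0)=g$. Following [6], we call $G'(0+)$ the *initial efficiency*. In an i.i.d. market it can be found without solving the investment problem with costs.

*Theorem 6:* Let the market be i.i.d. and satisfy (3). The following statements hold for all costs $\lambda_i\in[0,1)$.

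a) If no single asset is log-optimal in the frictionless market, then $R^*>0$, and so $G'(0+)=1$.

b) If asset 1 is log-optimal in the frictionless market, put $Z_j=X_0(j)/X_0(1)$ and

$$\beta_c=\sup\left\{\beta\ge1:\boldsymbol{E}Z_j^\beta\le1\text{ for all }j\right\}\in[1,\infty].$$

Then $G'(0+)=1/\beta_c$.

*Remark 2:* Thus the initial efficiency does not depend on the costs. That it can equal 1 in a frictionless market other than a horse race is due to Erkip and Cover [6].

*Remark 3:* With costs, it matters that the advice arrives early. Let asset 1 be cash, let $Z_2=1\pm\lambda$ with equal probability, and let both costs be $\lambda>0$. Then $G'(0+)=1$. Yet learning $X_n$ exactly, just before period $n$, is worthless. Indeed, trading cannot increase $z_n(1)+z_n(2)X_n(2)$, so this quantity is a supermartingale and $\boldsymbol{E}S_n\le1$.

*Proof:* Let $\mu_i=\boldsymbol{E}\log X_0(i)$. We first show that, for finite $\mu_i$,

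$$g(\beta)=\beta\mu_i\quad\Longleftrightarrow\quad\boldsymbol{E}\left(X_0(j)/X_0(i)\right)^\beta\le1\text{ for all }j.\tag{20}$$

Holding asset $i$ gives $g(\beta)\ge\beta\mu_i$. If the right side of (20) holds, then (8) with $u=0$ gives the reverse inequality.

Conversely, suppose $g(\beta)=\beta\mu_i$, and let $u^*$ attain the minimum in (9) for the $\beta$-market. Asset $i$ has expected log return $\beta\mu_i=W(u^*)$ in the corresponding frictionless market, so it satisfies (8). Multiply the ratios in (8) over $n$ periods and take expectations. The terms in $u^*$ telescope and are bounded. By independence, $[\boldsymbol{E}(X_0(j)/X_0(i))^\beta]^n$ is bounded in $n$. This proves (20).

For a), suppose $R^*=0$. Then an optimal $\pi$ has $\pi_0=q_0$, which is independent of $X_0$. Hence $g=r(\pi)\le\max_i\mu_i$, and so $g=\mu_i$ for some $i$. By (20) and (8), asset $i$ is log-optimal without costs, a contradiction.

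For b), (20) gives $g=\mu_1$, and (2) then gives $G(R)\le g+R/\beta_c$. Suppose $G'(0+)<1/\beta_c$, and choose $\beta>\beta_c$ with $G'(0+)\le1/\beta$. By (17) and concavity, every race has $r(J)\le G(I(J))\le\mu_1+I(J)/\beta$. Thus $g(\beta)=\beta\mu_1$, which contradicts (20). □

Our last result shows where the costs first appear in case b).

*Theorem 7:* In Theorem 6 b), suppose that $\beta_c<\infty$, that the $Z_j$ are bounded away from zero and infinity, and that no $Z_j$ with $j\ne1$ equals 1 with probability 1. If all costs equal $\lambda$ and $\Lambda=\log\frac{1+\lambda}{1-\lambda}$, then

$$G(R)=g+R\left(\frac1{\beta_c}-\frac{2\Lambda+o(1)}{\log(1/R)}\right),\qquad R\to0.$$

*Proof:* Write $\beta=\beta_c$ and $\ell=\log(1/R)$. For a race $J$, put

$$x=\boldsymbol{E}\log Z_{J_0},\qquad\nu=\boldsymbol{P}(J_0\ne J_{-1}),\qquad\theta=\boldsymbol{P}(J_0\ne1).$$

Then $r(J)-g=x-\Lambda\nu$. Applying (14) conditionally on $J_0$ and $\mathcal F_{-1}$ gives, for $t>0$,

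$$tx\le I(J)+\sum_j\boldsymbol{P}(J_0=j)\log\boldsymbol{E}Z_j^t.$$

Taking $t=\beta$ gives $x\le I(J)/\beta$. For $j\ne1$, the Cauchy–Schwarz inequality gives $\boldsymbol{E}Z_j^{\beta/2}<1$. Taking $t=\beta/2$ therefore shows that $\theta$ is at most a constant times $I(J)$ whenever $x\ge0$.

For the upper bound, take a maximizer in (17). If $I(J)>R$, use it with probability $R/I(J)$ and use the constant race 1 otherwise. The new race has information at most $R$, by convexity. Its net payoff is at least $G(R)$, because $r(J)-g\le I(J)$. We may thus assume that $I(J)\le R$ and $0\le G(R)-g\le x-\Lambda\nu$. In particular, $\theta=O(R)$.

By stationarity,

$$I(J)=H(J_0\mid\mathcal F_{-1})-H(J_{-1}\mid\mathcal F_{-1})\le H(J_0\mid J_{-1}).$$

Let $\nu_1=\boldsymbol{P}(J_{-1}=1,J_0\ne1)$ and $\nu_2=\nu-\nu_1$. The race enters asset 1 as often as it leaves it, so $\nu_1\le\nu/2$. Using $h(p)\le p\log(e/p)$, we obtain

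$$I(J)\le\nu_1\log\frac e{\nu_1}+\nu_2\log\frac{e\theta}{\nu_2}+\nu\log m.$$

Fix $\epsilon\in(0,1)$. If $\nu\le2(1-\epsilon)R/\ell$, the first term is at most $(1-\epsilon+o(1))R$ and the other two are at most $o(R)$. Then $G(R)-g\le(1-\epsilon+o(1))R/\beta$. Otherwise,

$$G(R)-g\le R/\beta-2\Lambda(1-\epsilon)R/\ell.$$

For small $R$ the last bound holds in both cases. Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, choose $j\ne1$ with $\boldsymbol{E}Z_j^\beta=1$, which is possible by continuity. Under the tilted law with density $Z_j^\beta$, the variable $\log Z_j$ has a mean $v>0$. Let $|\log Z_j|\le B$, fix $\delta\in(0,\frac12)$, and let $K$ be large. Cut time into blocks of length $N=\lceil2K/v\rceil$, with an independent uniform phase.

Within a block, let $L_k$ be the sum of the first $k$ log ratios of asset $j$ to asset 1. Let $T$ be the first $k$ with $L_k\ge K$, or $N$ if there is none. Given the market, mark the blocks independently, each with probability

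$$p=\eta e^{\beta L_T}\le\delta,\qquad\text{where }\eta=\delta e^{-\beta(K+B)}.$$

Let $J_n=j$ during the first $T$ periods of a marked block, and $J_n=1$ at all other times.

By optional stopping, $\boldsymbol{E}p=\eta$. Let $M=\boldsymbol{E}[L_Te^{\beta L_T}]$, the mean of $L_T$ under the tilted law. Under that law the level $K$ is missed with probability $O(1/K)$, by Chebyshev's inequality. Hence $M=K+O(1)$. A marked block requires at most two switches, so

$$r(J)-g\ge\eta(M-2\Lambda)/N.$$

The variable $J_n$ is determined by $\mathcal F_{n-1}$, the phase, and the mark of the current block. By the chain rule, $NI(J)$ is at most the mutual information between a block and its mark. Using $\log y\le y-1$,

$$\begin{aligned}NI(J)&\le\boldsymbol{E}\left[p\log\frac p\eta+(1-p)\log\frac{1-p}{1-\eta}\right]\\&\le\eta\beta M+\frac{\operatorname{Var}p}{1-\eta}\le\eta(\beta M+2\delta).\end{aligned}$$

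Put $R_K=\eta(\beta M+2\delta)/N$, so that $\log(1/R_K)=\beta K+O(1)$. Given small $R$, we can therefore choose $K=\ell/\beta-O(1)$ with $R_K\ge R$. By concavity and (17),

$$\frac{G(R)-g}R\ge\frac{G(R_K)-g}{R_K}\ge\frac{M-2\Lambda}{\beta M+2\delta}=\frac1\beta-\frac{2\Lambda+2\delta/\beta+o(1)}\ell.$$

Letting $\delta\to0$ completes the proof. □

## IV. Conclusion

For a long-only investor with proportional costs, a stationary ergodic market satisfying (3) has the growth rate of the best horse race hidden in it. The three terms found in [7] all persist. The log odds become the log payoff of the hidden winner, the entropy becomes a conditional mutual information, and the costs are paid whenever the winner changes. The largest information of an optimal race is exactly the largest rate at which advice can be converted into growth without loss.

Several questions remain. The maximization in (9) is concave but in general infinite-dimensional, and we have not given an efficient algorithm for it. Our adviser knows the market exactly. An adviser with noisy observations, as in [6], is subject to our upper bound but need not attain it. Remark 3 shows that an adviser who sees only one period ahead can be useless, and it would be interesting to know how the efficiency grows with the length of his foresight. Finally, short sales give some paths negative weight, and it is not clear what should then replace the race.
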